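# Limits of order decomposition for the k-batch consolidation problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-batch consolidation problem asks for the fewest unit batches that process a set of splittable orders, where a batch holds at most $k$ pairwise compatible items. Hong, Park and Chang reduce it to set cover by cutting the orders into indivisible pieces, at the loss of a factor 2. We study how small the loss can be when an arbitrary polynomial time algorithm chooses the pieces and the resulting set cover problem, with at most $K$ pieces per set, is solved exactly. Assume $\mathrm P\ne\mathrm{NP}$, fix $\varepsilon>0$, and let $k$ be sufficiently large. We show that the factor $\frac32-\varepsilon$ is unattainable when $K\le(1+\delta)k$, where $\delta>0$ depends only on $\varepsilon$, and that $\frac43-\varepsilon$ is unattainable for every fixed $K$. The first bound is asymptotically tight when $K>k$: cutting into halves attains $\frac32$ with $K=k+1$ for every $k\ge2$. For $K=k$, the better of two decompositions attains $\frac53$.

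*Key words:* $k$-batch consolidation problem, order decomposition, inapproximability, set cover problem

## 1 Introduction

Let $G=(V,E)$ be a graph whose vertices are items and whose edges join compatible items. Each item $v$ has a positive rational order $r(v)$, which may be spread over several batches. A batch is *feasible* if its total load is at most 1 and its items form a clique of size at most $k$. For a fixed $k\ge2$, the *$k$-batch consolidation problem* is to process all orders with the minimum number $OPT(G,r)$ of feasible batches.

A *decomposition* $D$ writes every order as a sum of *pieces* with sizes in $(0,1]$. For $K\ge k$, let $z_K(D)$ be the minimum number of feasible batches when no piece may be split and a batch may hold at most $K$ pieces. Computing $z_K(D)$ is a $K$-set cover problem whose elements are the pieces.

Hong, Park and Chang [11] cut the orders into pieces of size $\frac1k$ and proved that $z_k(D)\le2\,OPT(G,r)$. This is the source of the factor 2 in their $(2H_k-1)$-approximation, where $H_k$ is the $k$th harmonic number. For $k=2$, another decomposition, due to Chang et al. [3], attains $\frac32$. Examples in [11] show that neither scheme beats 2 when $k\ge3$. These examples leave open what other decompositions can do, especially ones that inspect the whole instance.

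We consider all efficient decompositions at once. A *decomposition algorithm with factor $\rho$ for $(k,K)$* runs in deterministic polynomial time and outputs a list of decompositions, at least one of which satisfies $z_K(D)\le\rho\,OPT(G,r)$. It need not identify that member of the list or pack its pieces. Let $\rho(k,K)$ be the infimum of the attainable factors. Our results are as follows. The lower bounds assume $\mathrm P\ne\mathrm{NP}$ and $k\ge k_0(\varepsilon)$, and $\delta>0$ depends only on $\varepsilon$. The upper bounds hold for all $k\ge2$.

| Pieces per set | Lower bound on $\rho(k,K)$ | Upper bound on $\rho(k,K)$ |
|---|---|---|
| $K=k$ | $3/2-\varepsilon$ | $5/3$ |
| $k<K\le(1+\delta)k$ | $3/2-\varepsilon$ | $3/2$ |
| any larger fixed $K$ | $4/3-\varepsilon$ | $3/2$ |

In particular, $\rho(k,k+1)\to\frac32$ as $k\to\infty$, unless $\mathrm P=\mathrm{NP}$.

Every solution defines a decomposition, so the first lower bound also raises the inapproximability factor 1.0021 of [11] to $\frac32-\varepsilon$ for large $k$. Ordinary inapproximability, however strong, would not by itself give our bounds, since the difficulty could lie entirely in the set cover step. We show that the sizes of the pieces alone reveal a solution of an NP-hard problem.

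This is related to the recovery of NP witnesses from partial information [8, 12], and our use of list decoding follows Kumar and Sivakumar [12]. The constraint system of Section 3.1 adapts the consistency graph of Feige et al. [7], made sparse in the manner of Trevisan [14]. The construction of Section 3.4 borrows the idea of Ruzsa–Szemerédi graphs [13], as used in the lower bounds for matching sparsifiers of Goel, Kapralov and Khanna [9].

Section 2 lists the tools. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 states the remaining gaps.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. The *incidence graph* of a solution joins each batch to the items it processes in a positive amount.

**Proposition 2.1** ([11, Propositions 2.1 and 2.2]) *Some optimal solution has a forest as its incidence graph. Every instance reduces in polynomial time to one with $r(v)<\deg(v)+1$ for all $v$.*

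The reduction only sets aside full batches of a single item. We assume that it has been applied, so that the decompositions of Section 4 have polynomial size. The instances of Section 3 have all orders at most 1.

The lower bounds use three known results. The first is the existence of PCPs of proximity, also called assignment testers.

**Proposition 2.2** ([2, 4]) *For every $\theta\in(0,1)$ there are $\gamma>0$ and a polynomial time algorithm that converts a Boolean circuit $\Phi$ into a 3-CNF formula $\psi$, on the inputs of $\Phi$ and auxiliary variables, with the following properties. Every accepted input of $\Phi$ extends to a satisfying assignment of $\psi$. If an assignment violates less than a $\gamma$ fraction of the clauses, then its input part differs from some accepted input in at most a $\theta$ fraction of the positions.*

Call a regular multigraph an *$\eta$-expander* if all eigenvalues of its normalized adjacency matrix, except for one eigenvalue 1, have absolute value at most $\eta$. The tensor product of two $\eta$-expanders is an $\eta$-expander. By the expander mixing lemma, if two vertex sets have no edge between them, then one of them contains at most an $\eta$ fraction of the vertices.

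**Proposition 2.3** *There is an absolute constant $c_0$ such that the following hold for every fixed $\eta\in(0,\frac12]$.*

1. *For every $n$, an $\eta$-expander on $n$ vertices with degree at most $\eta^{-c_0}$, possibly with loops, can be constructed in polynomial time. (Take powers of constant degree expanders; see [5].)*
2. *There is a simple triangle-free $\eta$-expander with degree at most $\eta^{-c_0}$ [1].*

**Proposition 2.4** ([10]) *For every fixed prime power $M$ there are polynomial time computable codes $C:\{0,1\}^m\to[M]^L$, with $L$ polynomial in $m$, such that all messages whose codewords agree with a given word in at least $2L/M$ positions can be listed in polynomial time.*

We use these codes in the following form.

**Lemma 2.5** *Suppose each pair $(p,i)\in[L]\times[n]$ is given a list of at most $\ell$ symbols, and $M\ge2\ell/\varepsilon$. In polynomial time one can find every $\sigma$ such that $C(\sigma)_p$ is on the list of $(p,i)$ for at least an $\varepsilon$ fraction of the pairs.*

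**PROOF.** Pad the lists to length $\ell$. For $i\in[n]$ and $t\in[\ell]$, form the word whose $p$th symbol is the $t$th entry on the list of $(p,i)$. By averaging, one of these $n\ell$ words agrees with $C(\sigma)$ in at least $\varepsilon L/\ell\ge2L/M$ positions. Apply Proposition 2.4 to each word. □

## 3 Inapproximability

We build instances from many small gadgets. A gadget can be processed in two batches only if a certain order has a piece of the right magnitude, and otherwise it needs a third batch. Shared items force the right magnitudes to spell out an encoding of a satisfying assignment of a given formula. We begin with the constraints that these shared items will express.

### 3.1 Block systems

Fix a set $T\subseteq\{0,1\}^b$ of *tags*. A *block system* with a set $\Pi$ of *types* has a set of *blocks* $Q=\Pi\times[n]$. Each type is designated as a *cell* type or a *hub* type, and its blocks are called cells or hubs accordingly.

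Every block holds $b$ Boolean *tag variables*. A cell also holds $u$ clauses of at most three literals, together with their variables. Different blocks may hold the same variable. A *label* of a block is an assignment to its variables that satisfies its clauses and gives its tag variables a value in $T$. This value is the tag of the label. A block has at most $8^u|T|$ labels.

The system also has *links*. A link $(x;s_0,s_1)$ consists of a variable $x$ and two distinct blocks that hold $x$, called its 0-end and its 1-end. A label of $s_i$ *accepts* the link if it sets $x=i$. A labeling of a set $S\subseteq Q$ is *consistent* if every link with both ends in $S$ is accepted at one or both ends. The *link graph* has vertex set $Q$ and joins the two ends of every link.

**Lemma 3.1** *Fix $\varepsilon\in(0,1)$, $\beta\in(0,1]$, and a set $T\subseteq\{0,1\}^b$ whose members pairwise differ in at least $\beta b$ positions. Suppose we are given a 3-CNF formula $\varphi$, a set $\Pi$ of cell and hub types, and a circuit that computes a tag $w_p(\sigma)\in T$ for every $p\in\Pi$ and every assignment $\sigma$ to the variables of $\varphi$. In polynomial time one can construct a block system such that:*

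1. *The link graph is triangle-free, and each block is an end of at most $d$ links.*
2. *If $\sigma$ satisfies $\varphi$, then some assignment to all the variables restricts on each block $(p,i)$ to a label with tag $w_p(\sigma)$.*
3. *If a consistently labeled set $S$ contains at least $\varepsilon|Q|$ cells, then $\varphi$ has a satisfying assignment $\sigma$ such that at most $\varepsilon|Q|$ blocks $(p,i)\in S$ have a tag other than $w_p(\sigma)$.*

*Here $u$ depends only on $\varepsilon$ and $\beta$. The integer $d$ depends only on $\varepsilon,\beta,b$ and is bounded by a polynomial in $b$ for fixed $\varepsilon,\beta$. The number $n$ can be made larger than any prescribed constant.*

**PROOF.** Let $m$ be at least the number of variables of $\varphi$. Define a circuit $\Phi$ whose inputs are $\sigma$ and strings $x_{p,\mu}\in\{0,1\}^b$ for $p\in\Pi$ and $\mu\in[m]$. It accepts if $\sigma$ satisfies $\varphi$ and $x_{p,\mu}=w_p(\sigma)$ for all $p,\mu$. It has at most $2mb|\Pi|$ input bits. Apply Proposition 2.2 with $\theta=\varepsilon\beta/4$ to obtain $\psi$ and $\gamma$. Choose $u$ with $(1-\gamma)^u<\varepsilon/2$, and put
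$$\eta=\frac{\varepsilon}{2(b+3u)}.$$
Let $H$ be the triangle-free $\eta$-expander of Proposition 2.3.

The blocks are all tuples $(p,\mu,c_1,\dots,c_u,h)$, where $c_1,\dots,c_u$ are clauses of $\psi$ and $h\in V(H)$. Such a block has type $p$ and tag variables $x_{p,\mu}$. If it is a cell, it holds $c_1,\dots,c_u$. Every type has the same number $n\ge m$ of blocks, and we may increase $m$ to make $n$ large.

The blocks holding a variable $x$ form a set $Q_x=Q'_x\times V(H)$. Place the $\eta$-expander of Proposition 2.3(1) on $Q'_x$ and take its tensor product with $H$. For each ordered pair $(s_0,s_1)$ of adjacent vertices of the product, create the link $(x;s_0,s_1)$.

Every link projects to an edge of $H$, so its ends are distinct and the link graph is triangle-free. We may take $d=\lceil2(b+3u)\eta^{-2c_0}\rceil$. This proves (1), and (2) follows from Proposition 2.2.

For (3), consider a variable $x$. By consistency, its product graph has no edge between the blocks of $S$ that set $x=0$ and those that set $x=1$. One of these two classes therefore has size at most $\eta|Q_x|$. Mark its blocks, and let $g(x)$ be the value corresponding to the other class. The total number of marked blocks is at most
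$$\eta\sum_x|Q_x|\le\eta(b+3u)|Q|=\varepsilon|Q|/2.$$

Every unmarked block of $S$ agrees with $g$. Thus $g$ satisfies all the clauses of at least $\varepsilon|Q|/2$ cells. If $g$ violated at least a $\gamma$ fraction of the clauses of $\psi$, there would be at most $(1-\gamma)^u|Q|<\varepsilon|Q|/2$ such cells. Hence the input part of $g$ differs from an accepted input of $\Phi$ in at most $\varepsilon\beta mb|\Pi|/2$ bits. Let $\sigma$ be the satisfying assignment in that input.

If an unmarked block of $S$ with first coordinates $(p,\mu)$ has a tag other than $w_p(\sigma)$, then $x_{p,\mu}$ accounts for at least $\beta b$ of these bits. This happens for at most $\varepsilon m|\Pi|/2$ pairs $(p,\mu)$, and so for at most $\varepsilon|Q|/2$ blocks. Adding the marked blocks proves (3). □

If some block has no label, then $\varphi$ is unsatisfiable by (2). We exclude this case from now on.

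### 3.2 From blocks to batches

Take a block system from Lemma 3.1, with $T=\{0,1\}^b$ if there are hubs. Let $\Lambda_s$ be the set of labels of a cell $s$, and assume that
$$|\Lambda_s|+d+2\le k\le K\quad\text{for every cell }s.\tag{1}$$
Suppose every label $a$ of a cell has been given a *level* $\operatorname{lev}(a)\in[J]$, where $J$ is a constant. Put
$$R=4kK,\qquad W=R^J,\qquad\lambda=2kW.$$
We use integer orders and batch capacity $\lambda$. Dividing by $\lambda$ gives an instance with unit capacity. The pieces of a decomposition need not be integers.

**Items.** Each link is an item of order 1. Each hub $s$ has one *private* item $\alpha_s$ of order 1. Each cell $s$ has the following private items:

- for every $a\in\Lambda_s$, an item $t_a$ of order $R^{\operatorname{lev}(a)}$ and an item $\bar t_a$ of order 1;
- an item $\alpha_s$ of order $\lambda-W-2k$;
- an item $\alpha'_s$ of order $\lambda+1-\sum_{a\in\Lambda_s}r(t_a)$;
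- $2(k-d-2-|\Lambda_s|)$ *fillers* of order 1.

A cell thus has $2(k-d-1)$ private items. An item *belongs* to a block $s$ if it is private to $s$ or is a link with end $s$. There are also *guests*, which are items of order $W$. Their number and compatibilities will be specified in each application. All orders lie in $[1,\lambda]$.

**Compatibility.** Two items other than guests are compatible if and only if they belong to a common block and do not form one of these pairs:

- $\alpha_s$ and $\alpha'_s$;
- $t_a$ and $\bar t_a$;
- $\alpha'_s$ and a link;
- $t_a$ and a link that $a$ does not accept;
- two links on the same variable such that some hub is the 0-end of one and the 1-end of the other.

**The intended batches.** Take an assignment as in Lemma 3.1(2). Each link is accepted at exactly one end, and we send it there. Two links on the same variable that are sent to the same block have that block as their $i$-end for the same $i$. They therefore do not form an excluded pair.

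Consider a cell $s$ with label $a$, and a guest compatible with all items belonging to $s$. Form two batches.

- The first holds $\alpha_s$, $t_a$, all $\bar t_{a'}$ with $a'\ne a$, half of the fillers, the links sent to $s$, and the amount $W-r(t_a)+k$ of the guest.
- The second holds $\alpha'_s$, $\bar t_a$, all $t_{a'}$ with $a'\ne a$, the other fillers, and the amount $r(t_a)-k$ of the guest.

Both are cliques of at most $k$ items. Apart from the links, the fillers and the items $\bar t$, their loads are $\lambda-k$ and $\lambda+1-k$. Each has fewer than $k$ of those unit items, so both are feasible. They remain feasible if the guest is omitted.

**Arbitrary batches.** Now let $D$ be a decomposition, and partition its pieces into feasible batches of at most $K$ pieces each. Give each batch an *owner*, a block to which all its items other than guests belong. Such a block exists. If the batch contains a private item, take the block of that item. Otherwise its links pairwise share an end, and they have a common end because the link graph is triangle-free.

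Every cell owns at least two batches, because $\alpha_s$ and $\alpha'_s$ are incompatible. Every hub owns at least one. The *surplus* of a block is the number of batches it owns beyond this minimum. A block with no surplus is *simple*. Define the intervals
$$I_j=\left[\frac{R^j}{2K},\ kR^j\right],\qquad j\in[J].$$
They are pairwise disjoint, since $R^{j+1}/(2K)=2kR^j$.

**Lemma 3.2** *For any choice of owners, the simple blocks have a consistent labeling with the following properties.*

1. *If a guest lies entirely in the two batches of a simple cell with label $a$, then it has at most $2(K-k+d+1)$ pieces, and one of them has its size in $I_{\operatorname{lev}(a)}$.*
2. *A simple hub sets $x=1$ only if its batch contains a link on $x$ whose 1-end is that hub.*

**PROOF.** Let $s$ be a simple cell. One of its batches contains all of $\alpha_s$ and the other all of $\alpha'_s$. Call them the first and the second. Likewise, each pair $t_a,\bar t_a$ is separated between the two batches, and neither item is split between them.

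Let $\omega$ be the total order of the items $t_a$ in the first batch. The second batch has load at least $\lambda+1-\omega$, so $\omega>0$. Label $s$ by an $a$ of the highest level among those with $t_a$ in the first batch. Writing $j=\operatorname{lev}(a)$, we have $R^j\le\omega\le kR^j$. The second batch contains no link. Every link in the first is compatible with $t_a$, and hence is accepted by $a$.

At a simple hub, set $x=1$ exactly when its batch contains a link on $x$ whose 1-end is the hub. This gives (2). By the last compatibility rule, the label accepts every link in the batch.

If both ends of a link are simple, any batch containing the link is owned by one of them, and that end accepts it. The labeling is therefore consistent.

For (1), the two batches hold at most $2K$ pieces, of which at least $2(k-d-1)$ come from private items. This bounds the number of pieces of the guest. Let $\xi$ be its amount in the second batch. The two capacity constraints give
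$$(\lambda-W-2k)+\omega+(W-\xi)\le\lambda,\qquad(\lambda+1-\omega)+\xi\le\lambda.$$
Hence $R^j/2\le\omega-2k\le\xi\le kR^j$. The amount $\xi$ consists of at most $K$ pieces, and the largest has its size in $I_j$. □

### 3.3 Sets of size close to k

**Theorem 3.3** *For every $\varepsilon\in(0,\frac12)$ there are $\delta>0$ and $k_0$ such that, for all fixed $k\ge k_0$ and $k\le K\le(1+\delta)k$, there is no decomposition algorithm with factor $\frac32-\varepsilon$ for $(k,K)$ unless $\mathrm P=\mathrm{NP}$.*

**PROOF.** Let $u$ be given by Lemma 3.1 for $\varepsilon$ and $\beta=\frac14$. Put $\delta=\varepsilon/(32\cdot8^u)$. For large $k$, choose a power of two $M$ with
$$\frac{k}{4\cdot8^u}<M\le\frac{k}{2\cdot8^u}.$$
By the Gilbert–Varshamov bound, there is a set $T$ of $M$ binary words of length $b=O(\log M)$ with pairwise distances at least $b/4$. Identify $T$ with $[M]$.

Given a 3-CNF formula $\varphi$, let $C$ be the code of Proposition 2.4 for its assignments. Apply Lemma 3.1 with $\Pi=[L]$, no hub types, and $w_p(\sigma)=C(\sigma)_p$. Let $N$ be the number of cells.

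Each cell has at most $8^uM\le k/2$ labels, and $d$ is bounded by a polynomial in $\log k$. We can therefore choose $k_0$ so that (1) holds and $d+1\le\delta k$. Then
$$\ell:=2(K-k+d+1)\le4\delta k,\qquad\text{and so}\qquad M\ge2\ell/\varepsilon.$$

Build the instance of Section 3.2 with $J=M$, taking the level of a label to be its tag. For each cell $s$, add one guest $v_s$, compatible exactly with the items belonging to $s$.

Suppose $\varphi$ is satisfiable. The intended batches show that $OPT\le2N$. An algorithm with factor $\frac32-\varepsilon$ therefore outputs some $D$ with
$$z_K(D)\le3N-2\varepsilon N.$$
Take an optimal packing of $D$, and let $s$ own every batch containing a piece of $v_s$. The total surplus is at most $(1-2\varepsilon)N$, so at least $2\varepsilon N$ cells are simple. Label them by Lemma 3.2. By Lemma 3.1(3), there is a satisfying assignment $\sigma$ such that at least $\varepsilon N$ simple cells $(p,i)$ have tag $C(\sigma)_p$.

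Now define a list for each cell $s$, using only $D$. If $v_s$ has more than $\ell$ pieces, the list is empty. Otherwise it consists of all $j$ such that $v_s$ has a piece with size in $I_j$. The intervals are disjoint, so every list has at most $\ell$ entries. By Lemma 3.2(1), the list of a simple cell contains its tag. Lemma 2.5 therefore recovers $\sigma$.

To decide whether $\varphi$ is satisfiable, run the decomposition algorithm, decode each of its outputs in this way, and test the resulting assignments. This takes polynomial time. □

### 3.4 Sets of any fixed size

The preceding instances have fewer than $k$ levels. Once $K$ is large, a guest can afford a piece at every level. To handle arbitrary $K$, we make each guest compatible with many cells of different levels. For any one satisfying assignment, all but one of the cells available to a guest in use will lie in a small common set.

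**Theorem 3.4** *For every $\varepsilon\in(0,\frac13)$ there is $k_0$ such that, for all fixed $K\ge k\ge k_0$, there is no decomposition algorithm with factor $\frac43-\varepsilon$ for $(k,K)$ unless $\mathrm P=\mathrm{NP}$.*

**PROOF.** Put $q=\lceil3/\varepsilon\rceil$ and $T=\{0,1\}^{q-1}$, and index the tag positions by the nonzero elements of $\mathbb Z_q$. Let $u$ and $d$ be given by Lemma 3.1 for $\varepsilon/2$, $b=q-1$ and $\beta=1/b$. Set $k_0=d+2+2^{q-1}8^u$, so that (1) holds. Given $K\ge k\ge k_0$, choose a power of two $M\ge4Kq/\varepsilon$, and put $Y=\mathbb Z_q^M$.

*Blocks and groups.* Given $\varphi$, take the code $C$ with alphabet $[M]$. For every $(p,y)\in[L]\times Y$, create one cell type and one hub type. The prescribed tag of a cell type is always zero. In the prescribed tag of the hub type $(p,y)$, position $c$ is 1 exactly when $y_j=c$, where $j=C(\sigma)_p$. Apply Lemma 3.1. Let $N$ be the number of cells, which is also the number of hubs.

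For each $p$, partition the blocks with first coordinate $p$ into $n$ *groups*. Each group is to contain one cell and one hub for every $y\in Y$, at pairwise distance at least 3 in the link graph. To find the groups, add the $2|Y|$ types one at a time. A partial group is within distance 2 of at most $2|Y|(d+d^2)$ blocks, and a new block is within distance 2 of at most $d+d^2$ groups. Take $n\ge4|Y|(d+d^2)$. Then the bipartite graph of permitted additions has minimum degree at least $n/2$, so it has a perfect matching.

*Guests.* For $j\in[M]$, define a bijection $\pi_j:Y\to Y$ by
$$\pi_j(y)_j=y_j,\qquad\pi_j(y)_i=y_i-y_j\quad(i\ne j).$$
The property we need is
$$y_j=y_{j'}\ne0,\ \ j'\ne j\quad\Longrightarrow\quad\pi_j(y)_j\ne0\ \text{ and }\ \pi_{j'}(y)_j=0.\tag{2}$$
Fix a bijection $\iota:Y\to[J]$, where $J=|Y|$. Give the level $\iota(y)$ to every label of a cell with vector $y$, and build the instance of Section 3.2.

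Within a group, we name the cells and hubs by their vectors. Each hub $y$ has a guest $v_{y,c}$ for every nonzero $c\in\mathbb Z_q$. This guest is compatible exactly with:

- the other guests of the same hub;
- the items belonging to that hub, except for the links on its $c$th tag variable that have the hub as their 1-end;
- the items belonging to the cells $\pi_j(y)$ of the same group, for all $j$ with $y_j=c$.

Relative to an assignment $\sigma$, a group with first coordinate $p$ has the *symbol* $j=C(\sigma)_p$. Its cells and hubs with $y_j=0$ are *idle*, and the others are *active*. An active hub $y$ has the *active guest* $v_{y,y_j}$ and the *partner* cell $\pi_j(y)$. Partners are active, and distinct hubs have distinct partners. By (2), every other cell available to an active guest is idle.

*An upper bound on $OPT$.* Suppose $\varphi$ is satisfiable, and use the labels of Lemma 3.1(2) for a satisfying assignment. Put each active guest in the two intended batches of its partner. Idle cells use their two batches without a guest.

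Each hub uses one batch for its private item, the links sent to it and its remaining guests. If $v_{y,c}$ remains, then position $c$ of the hub's tag is 0, so the guest is compatible with all these links. The batch has at most $d+q\le k$ items, each of order at most $W$, and is feasible. Hence $OPT\le3N$.

*The structure of a good packing.* An algorithm with factor $\frac43-\varepsilon$ now outputs some $D$ with $z_K(D)\le4N-3\varepsilon N$. Take an optimal packing of $D$.

Consider a batch containing guests. They all come from one hub, and each of the other items belongs to a block in that hub's group. Items belonging to distinct blocks of a group are distinct and incompatible, because those blocks have distance at least 3. So the other items all belong to one block of the group, which we choose as the owner. If there are no other items, choose the hub. In this way every batch containing $v_{y,c}$ is owned by its hub or by a cell $\pi_j(y)$ of its group with $y_j=c$.

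The total surplus $X$ is at most $(1-3\varepsilon)N$, so at least $3\varepsilon N$ cells are simple. Label the simple blocks by Lemma 3.2. As $(\varepsilon/2)|Q|=\varepsilon N$, Lemma 3.1(3) gives a satisfying assignment $\sigma$ for which at most $\varepsilon N$ simple blocks have the wrong tag. From now on, symbols, active blocks and partners refer to this $\sigma$.

There are $(1-1/q)N$ active hubs. Discard an active hub if

- (a) it or its partner is not simple;
- (b) a piece of its active guest lies in a batch owned by an idle cell; or
- (c) it is simple and has the wrong tag.

The number discarded under (a) is at most the total surplus of the active blocks. A batch contains guests of at most one hub, so the number discarded under (b) is at most $2N/q$ plus the total surplus of the idle cells. At most $\varepsilon N$ are discarded under (c). The number of remaining hubs is thus at least
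$$\left(1-\frac1q\right)N-X-\frac{2N}q-\varepsilon N\ \ge\ \left(2\varepsilon-\frac3q\right)N\ \ge\ \varepsilon N.$$

Let $y$ be a remaining hub, in a group with symbol $j$. Position $y_j$ of its tag is 1. By Lemma 3.2(2), its batch contains a link incompatible with its active guest. By (2) and rule (b), the guest lies entirely in the two batches of the partner. Hence, by Lemma 3.2(1),
$$v_{y,y_j}\text{ has at most }2K\text{ pieces, and one has its size in }I_{\iota(\pi_j(y))}.\tag{3}$$

*Decoding.* For each hub $y$, list all $j\in[M]$ with $y_j\ne0$ for which (3) holds. These lists depend only on $D$. For a fixed $c\ne0$, the vectors $\pi_j(y)$ with $y_j=c$ are distinct by (2), so their intervals are disjoint. Each guest therefore contributes at most $2K$ entries, and each list has at most $\ell=2Kq$ entries.

At least an $\varepsilon$ fraction of the hubs list the symbol of their group. Every $p\in[L]$ has the same number of hubs, and $M\ge2\ell/\varepsilon$, so Lemma 2.5 recovers $\sigma$. As in Theorem 3.3, this decides satisfiability in polynomial time. □

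## 4 Approximation

### 4.1 Decomposition into halves

For $h\in\{\frac12,1\}$, let $D_h$ cut each order $r(v)$ into $\lfloor r(v)/h\rfloor$ pieces of size $h$ and, if anything remains, one *short* piece of size less than $h$. For $k=2$, the decomposition $D_{1/2}$ is that of [11]. Here we use it for every $k$.

**Lemma 4.1** *Suppose a solution processes an item in positive amounts $y_1,\dots,y_e$ in $e$ batches. All but at most $e-1$ of its pieces in $D_h$ can be assigned to these batches so that batch $i$ receives at most $y_i$, and only batch 1 may receive the short piece.*

**PROOF.** Write $y_i=n_ih+f_i$, with $n_i$ an integer and $0\le f_i<h$. Give $n_i$ pieces of size $h$ to batch $i$. The remaining pieces have total size $\sum_if_i<eh$, so there are at most $e$ of them. If there are exactly $e$, one of them is short and has size $\sum_if_i-(e-1)h\le f_1$. Give it to batch 1. □

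We also use the standard fact that the $t$ edges of a tree can be divided into $\lceil t/2\rceil$ classes, each consisting of one edge or two adjacent edges. To see this, root the tree and work upward. At each vertex, pair the unused edges to its children, including the edge to its parent if their number is odd. An edge can be left over only at the root.

**Theorem 4.2** *For every $k\ge2$, $z_{k+1}(D_{1/2})\le\frac32\,OPT(G,r)$.*

**PROOF.** Take an optimal solution as in Proposition 2.1, and consider a component of its incidence forest with $m$ batches. Let $e_v$ be the number of batches containing the item $v$. Counting the edges of the component gives $\sum_v(e_v-1)=m-1$.

Apply Lemma 4.1 to each item. Every batch remains feasible. It holds either two halves and nothing else, or at most one half and at most $k$ short pieces. Thus it holds at most $k+1$ pieces.

For each $v$, join its batches by a path with $e_v-1$ edges. Together these paths form a tree on the $m$ batches. Associate the unassigned pieces of $v$ with distinct edges of its path. Pieces on adjacent edges come from items in a common batch, and each has size at most $\frac12$, so they form a feasible batch. Hence $\lceil(m-1)/2\rceil\le m/2$ additional batches suffice. Sum over the components. □

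Since $z_K(D)$ is nonincreasing in $K$, Theorems 3.3 and 4.2 give the following.

**Corollary 4.3** *Unless $\mathrm P=\mathrm{NP}$, $\lim_{k\to\infty}\rho(k,K(k))=\frac32$ whenever $K(k)>k$ and $K(k)=k+o(k)$.*

### 4.2 Sets of size k

The additional piece in Theorem 4.2 cannot simply be dropped. The example in [11, Section 4.2] extends to every rule that treats each order separately.

**Proposition 4.4** *Let $k\ge3$. No single decomposition rule in which the pieces of $v$ depend only on $r(v)$ has a factor below 2 for $(k,k)$.*

**PROOF.** Suppose the rule cuts some order $x<1$. Take a clique with one order $x$ and $k-1$ orders $(1-x)/(k-1)$. Then $OPT=1$, but there are more than $k$ pieces, so two batches are needed.

Otherwise take a clique of $2l-1$ items of order $l/(2l-1)$, where $l\ge2$. Uncut, they need $2l-1$ batches. Filling batches consecutively uses $l$ batches with at most three items each. The ratio tends to 2. □

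A list of two decompositions does better.

**Theorem 4.5** *For every $k\ge2$, $\min\{z_k(D_1),z_k(D_{1/2})\}\le\frac53\,OPT(G,r)$.*

**PROOF.** Again consider a component with $m$ batches. For $D_1$, Lemma 4.1 leaves at most $m-1$ pieces unassigned, and we give each its own batch. A piece of size 1 fills a batch, so no batch has more than $k$ pieces. This uses at most $2m-1$ batches.

For $D_{1/2}$, root the component at a batch. When applying Lemma 4.1 to an item, let its parent be batch 1. A batch other than the root then receives no short piece of its own parent item, so it holds at most $k$ pieces. If the root holds $k+1$ pieces, remove one and associate it with a new pendant edge at the root of the tree in Theorem 4.2. That tree now has at most $m$ edges, so we use at most $m+\lceil m/2\rceil\le(3m+1)/2$ batches.

Finally,
$$\frac13(2m-1)+\frac23\cdot\frac{3m+1}2=\frac53m.$$
Summing over the components gives $\frac13z_k(D_1)+\frac23z_k(D_{1/2})\le\frac53\,OPT(G,r)$. □

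Combined with the $(H_K-\frac12)$-approximation for $K$-set cover of Duh and Fürer [6], Theorems 4.2 and 4.5 give the approximation factors $\frac32(H_{k+1}-\frac12)$ and $\frac53(H_k-\frac12)$, in place of $2(H_k-\frac12)$.

## 5 Further research

Two gaps remain for large $k$, assuming $\mathrm P\ne\mathrm{NP}$. For $K=k$, the best factor lies between $\frac32-o(1)$ and $\frac53$. When $K$ may be any constant depending on $k$, it lies between $\frac43-o(1)$ and $\frac32$. Our lower bounds also say nothing about small $k$, and it would be interesting to determine $\rho(3,3)$.
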